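# The Radius of Validity of Differentiable-by-design Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A degenerate nonlinear program acquires a differentiable solution map when it is regularized, with weight $\rho$, along its degenerate subspaces. This map is known to persist for parameter changes of order $\rho^2$. We determine how far this radius can be improved at local minimizers satisfying constant rank and strict complementarity conditions. For $C^4$ data it is at least of order $\rho^{3/2}$. For analytic data it is at least of order $\rho^\kappa$, where $\kappa$ is a rational exponent of the nominal problem. If $\kappa>1$ and the parameters include a linear cost term, this is optimal for that problem: no cost regularizer with curvature at most $\rho$ and weak parameter dependence keeps even a continuous branch of local minimizers over a radius of larger order. The exponents that occur are exactly $3/2$, $4/3$, and the rationals in $[1,6/5]\cup[5/4,9/7]$.

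## I. Introduction

Gradient-based tuning of a Model Predictive Controller (MPC) requires the derivative of the solution of a nonlinear program (NLP) with respect to its parameters. At degenerate solutions this derivative may not exist. Zuliani, Balta, and Lygeros [1] replace it with the derivative of a regularized NLP that has the same nominal solution.

A tuning scheme takes finite steps, so it matters how far the regularized solution map extends. For $C^3$ data and regularization weight $\rho$, [1, Proposition 4] guarantees a radius of order $\rho^2$, and the authors recommend choosing $\rho$ so that the steps fit within it. They support the tightness of this radius with a fold example. As they note, however, the base point of that example is not a local minimizer.

In this paper we find the radius at local minimizers, under the constant rank and strict complementarity conditions of [1, Proposition 4]. We make three contributions:

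1. for $C^4$ data, we enlarge the radius to order $\rho^{3/2}$ and reduce the error bounds of [1] by a factor $\rho$ on their original range;
2. for analytic data, we identify an exponent $\kappa$ such that the design of [1] achieves a radius of order $\rho^\kappa$, and we prove that no cost regularizer of the same strength does better, provided $\kappa>1$ and the parameters include a linear cost term;
3. we determine the set of possible exponents, which has three gaps, and realize each exponent by a polynomial problem.

*Related work.* Classical sensitivity theory [2], [3] and the theory of tilt stability [4], [5] give conditions for good behavior on some neighborhood of the nominal parameter. Second-order properties of proximal regularizations are studied in [6], [7], and the curvature restored by heat-kernel smoothing in [8]. Our question is how fast the neighborhood shrinks as $\rho\to0$. The closest result we know is [1, Proposition 4], which combines a bound of order $1/\rho$ on the inverse KKT matrix with a quantitative implicit function theorem.

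Several of our tools are borrowed. Lyapunov–Schmidt reduction is standard, and the exponents $2$ and $3/2$ are those of the fold and the cusp [9]. That nonnegativity constrains third derivatives is familiar from [10]. Our connectedness argument adapts one of Milnor [11, §3], and our examples use the passage from biquadratic forms to convex quartics due to Ahmadi, Olshevsky, Parrilo, and Tsitsiklis [12]. We know of no earlier version of the lower bound or of the classification.

*Notation.* We write $|\cdot|$ for Euclidean and operator norms, and $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. The relation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the problem, and never on $\rho$. LICQ, SCS, and SSOSC stand for linear independence of the active gradients, strict complementarity, and the strong second-order sufficient condition.

## II. Problem statement

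We study the parametric NLP
$$
\min_x\ f_\theta(x)\quad\text{s.t.}\quad g_\theta(x)\le0,\quad h_\theta(x)=0. \tag{1}
$$
The nominal parameter and solution are placed at $\theta=0$ and $x=0$, with $f_0(0)=0$. We discard the inequalities that are inactive there, since they stay inactive at all points examined below. Let $c_\theta=(g_\theta,h_\theta)$ and $\mathcal L_\theta(x,\psi)=f_\theta(x)+\psi^\top c_\theta(x)$, and let $\psi_{\rm in}$ be the part of $\psi$ that multiplies $g_\theta$.

**Assumption 1.** The data are $C^3$ in $(x,\theta)$. For $\theta=0$, the origin is a local minimizer with a multiplier $\bar\mu$ satisfying $\bar\mu_{\rm in}>0$, and $\nabla c_0(x)$ has constant rank near it.

These conditions follow from those of [1, Proposition 4]. The minimizer need not be isolated, and the multiplier need not be unique.

Let $\Gamma=\nabla c_0(0)$ and $H=\nabla^2_{xx}\mathcal L_0(0,\bar\mu)$. Near the origin, $\mathcal M=\{x:c_0(x)=0\}$ is a manifold of feasible points, with tangent space $\operatorname{null}\Gamma$ at $0$. Hence $H$ is positive semidefinite on $\operatorname{null}\Gamma$. The degenerate subspaces of [1] are
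$$
\mathcal P=\{p\in\operatorname{null}\Gamma: p^\top Hp=0\},\qquad \mathcal U=\operatorname{null}\Gamma^\top .
$$
Given a function $R$ and a weight $\sigma>0$, consider
$$
\begin{aligned}
\min_{\xi=(x,z,\mu)}\quad& f_\theta(x)+R(x,\theta)+\tfrac{\sigma}{2}|\mu|^2\\
\text{s.t.}\quad& c_\theta(x)-(z,0)+\sigma\Pi_{\mathcal U}(\bar\mu-\mu)=0,\qquad z\le0 .
\end{aligned}\tag{2}
$$
The choice $R=\frac\rho2|\Pi_{\mathcal P}x|^2$, $\sigma=\rho$ is the design of [1] with equal weights. We call it $P_\rho$. Its nominal solution is $\xi^*=(0,0,\Pi_{\mathcal U}\bar\mu)$.

**Definition 1.** A *continuous branch of radius $r$* is a continuous map $\xi(\theta)$ on $\{|\theta|<r\}$ such that $\xi(0)=\xi^*$ and each $\xi(\theta)$ is a local minimizer of (2). It is *regular* if it is $C^1$ and LICQ, SCS, and SSOSC hold for (2) along it.

**Definition 2.** A $C^2$ function $R$ is a *regularizer of strength $\rho$* if $\nabla_xR(0,0)=0$ and, everywhere, $|\nabla^2_{xx}R|\le\rho$ and $|\nabla^2_{\theta x}R|\le1/2$.

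Such a regularizer may be nonquadratic, act on all of $x$, and be tailored to the problem. The last bound prevents it from simply cancelling a linear perturbation of the cost. We ask for the largest radius attainable at a given strength.

## III. Preliminaries on the reduced cost

The regularization in $P_\rho$ involves only $\mathcal P$ and $\mathcal U$. The other variables can therefore be eliminated once, independently of $\rho$. Write
$$
x=p+q,\qquad \psi=\bar\mu+u+v,\qquad w=(p,u),
$$
with $p\in\mathcal P$, $q\in\mathcal P^\perp$, $u\in\mathcal U$, and $v\in\mathcal U^\perp$.

**Lemma 1.** Let Assumption 1 hold with $C^k$ data, $k\ge3$. Near the nominal point, the equation $\nabla_{(q,v)}\mathcal L_\theta=0$ defines a $C^{k-1}$ map $(x,\psi)=\Phi(w,\theta)$ with the following properties.

1. The function $\ell(w,\theta)=\mathcal L_\theta(\Phi(w,\theta))$ is $C^k$, and at $\Phi(w,\theta)$,
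$$
(\nabla_x\mathcal L_\theta,\ c_\theta)=(\nabla_p\ell,\ \nabla_u\ell). \tag{3}
$$
2. For $x$ near $0$, $c_0(x)\in\mathcal U$ implies $x\in\mathcal M$.
3. Let $X(p)$ be the $x$-component of $\Phi((p,0),0)$, and define the *reduced cost* $\varphi(p)=f_0(X(p))$. Then $X(p)\in\mathcal M$ and $\ell((p,u),0)=\varphi(p)$.
4. We have $\varphi\ge0$, and all derivatives of $\varphi$ of order at most three vanish at $0$.

If the data are analytic, so is $\varphi$.

*Proof.* Let $(q,v)$ be in the kernel of the nominal Hessian of $\mathcal L$ with respect to $(q,v)$. Since $\operatorname{range}\Gamma=\mathcal U^\perp$ and $\operatorname{range}\Gamma^\top\subseteq\mathcal P^\perp$, this means $\Gamma q=0$ and $\Pi_{\mathcal P^\perp}Hq+\Gamma^\top v=0$. Then $q^\top Hq=0$, so $q=0$, and consequently $v=0$. The implicit function theorem gives $\Phi$, which is analytic for analytic data.

By stationarity in $(q,v)$, the first derivatives of $\ell$ are the corresponding partial derivatives of $\mathcal L$ evaluated at $\Phi$. They are therefore $C^{k-1}$, and 1) follows.

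The set $\{\Pi_{\mathcal U^\perp}c_0=0\}$ is locally a manifold that contains $\mathcal M$ and has the same dimension. The two coincide near $0$, which is 2). Thus $c_0=0$ at $\Phi(w,0)$, so $\nabla_u\ell(w,0)=0$. This gives 3).

Feasibility of $X(p)$ gives $\varphi\ge0=\varphi(0)$. Differentiating $\nabla\varphi=\Pi_{\mathcal P}\nabla_x\mathcal L_0$ and using $\Pi_{\mathcal P}\Gamma^\top=0$ yields $\nabla^2\varphi(0)=\Pi_{\mathcal P}H\,DX(0)$. This vanishes because $DX(0)$ maps into $\operatorname{null}\Gamma$, where the form $H$ is semidefinite with kernel $\mathcal P$. The cubic Taylor term is then both nonnegative and odd, hence zero. ∎

Fix $\delta\in(0,1]$ so that Lemma 1 holds on a neighborhood of $\{|w|\le\delta,\ |\theta|\le\delta\}$. We also require that, along $\Phi$ on this set, the Hessian in $(q,v)$ is invertible, $\psi_{\rm in}>0$, and $\Pi_{\mathcal U^\perp}\nabla c_\theta(x)$ maps onto $\mathcal U^\perp$.

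**Example 1.** Consider the bilinear system $s_k=s_{k-1}x_k$ with initial state $s_0=1$ and inputs $|x_k|\le1$. Take horizon two, terminal cost $s_2^2/2$, and tunable stage costs $-\theta_kx_k$. Eliminating the states gives
$$
f_\theta(x)=\tfrac12x_1^2x_2^2-\theta^\top x .
$$
For $\theta=0$ the origin is a global minimizer, with $\mathcal P=\mathbb R^2$ and $\varphi=f_0$. Every neighborhood of the origin contains points of negative curvature, but this curvature is only of order $|x|^2$. △

## IV. Radius of the regularized NLP

A branch can break down when it reaches negative curvature comparable to $\rho$. To measure the perturbation needed to get there, let
$$
\lambda_-(p)=\min\{t\ge0:\nabla^2\varphi(p)+tI\succeq0\},\qquad m_\rho(p)=\big(|\nabla\varphi(p)|^2+\rho^2|p|^2\big)^{1/2},
$$
and define
$$
\tau(\rho)=\min\Big(\{\delta\rho\}\cup\{m_\rho(p):|p|\le\delta,\ \lambda_-(p)\ge\rho\}\Big). \tag{4}
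$$
The function $\tau$ is positive and nondecreasing.

**Proposition 1.** Under Assumption 1, there is $\beta>0$ such that, for all $\rho\in(0,1]$, $P_\rho$ has a regular branch of radius $\beta\tau(\rho/4)$. Along it, $x$ and the multiplier $\psi$ of the equality constraint in (2) are given by $\phi(\theta)=\Phi(w(\theta),\theta)$, where
$$
\rho w=(-\nabla_p\ell,\ \nabla_u\ell),\qquad |w(\theta)|\lesssim|\theta|/\rho. \tag{5}
$$

The proof is in Appendix A.

Let $\chi=D_\theta\nabla_w\ell(0,0)$. The two components of $\chi\theta$ are the degeneracy certificates of [1].

**Theorem 1.** Let Assumption 1 hold with $C^4$ data. There is $\beta>0$ such that, for all $\rho\in(0,1]$, $P_\rho$ has a regular branch of radius $\beta\rho^{3/2}$, on which
$$
\big|(\nabla_x\mathcal L_\theta,c_\theta)(\phi(\theta))-\chi\theta\big|\lesssim \frac{|\theta|^2}{\rho}+\frac{|\theta|^3}{\rho^3}, \tag{6}
$$
$$
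\big|\phi(\theta)-\phi(0)-D\phi(0)\theta\big|\lesssim \frac{|\theta|^2}{\rho^2}+\frac{|\theta|^3}{\rho^4}. \tag{7}
$$
With only $C^3$ data, there are regular branches of radius $r(\rho)$ with $r(\rho)/\rho^2\to\infty$ as $\rho\to0$.

*Proof.* For $C^4$ data, Lemma 1 gives $\lambda_-(p)\lesssim|p|^2$. Every $p$ in (4) then has $|p|\gtrsim\sqrt\rho$, so $\tau(\rho)\gtrsim\rho^{3/2}$. For $C^3$ data we have $\lambda_-(p)=o(|p|)$, and likewise $\tau(\rho)/\rho^2\to\infty$. Proposition 1 gives both radii.

Next, Taylor expansion in $\theta$ gives
$$
\nabla_w\ell(w,\theta)=(\nabla\varphi(p),0)+\chi\theta+O\big(|\theta|(|w|+|\theta|)\big),
$$
and $|\nabla\varphi(p)|\lesssim|p|^3$ for $C^4$ data. Together with (3) and (5), this proves (6). By (5), $|w(\theta)-Dw(0)\theta|$ equals the left side of (6) divided by $\rho$. Composition with the $C^2$ map $\Phi$ adds an error $O(|w|^2+|\theta|^2)$, which proves (7). ∎

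On the range $|\theta|\lesssim\rho^2$, these bounds are of order $|\theta|^2/\rho$ and $|\theta|^2/\rho^2$. The corresponding bounds in [1] are $|\theta|^2/\rho^2$ and $|\theta|^2/\rho^3$. Moreover, no fixed problem satisfying Assumption 1 loses regularity at a radius of order $\rho^2$.

**Remark 1 (Moving the anchor).** Suppose the anchor $(0,\bar\mu)$ is moved to $(\hat x,\hat\mu)$ with the projectors fixed, as in [1, Proposition 5]. Up to a constant, this adds $-\rho\hat x^\top\Pi_{\mathcal P}x$ to the cost, and it adds $\rho\Pi_{\mathcal U}(\hat\mu-\bar\mu)$ to the constraints. Appending both perturbations to $\theta$, Theorem 1 shows that, for $C^4$ data, regularity survives anchor errors up to a constant times $\sqrt\rho$.

## V. Limits of regularization

In this section the data are analytic. Then (4) defines $\tau$ by a first-order formula in polynomials and analytic functions restricted to compact boxes. Every positive function so defined is asymptotic at $0^+$ to a positive multiple of a rational power [13]. Thus
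$$
\tau(\rho)=(c+o(1))\rho^\kappa,\qquad c>0,\quad\kappa\in\mathbb Q .
$$
We call $\kappa$ the *exponent* of the problem. Since $\rho^{3/2}\lesssim\tau(\rho)\le\delta\rho$, it lies in $[1,3/2]$. Replacing $\delta$ by $\delta'<\delta$ replaces $\tau(\rho)$ by $\min\{\delta'\rho,\tau(\rho)\}$, so $\kappa$ does not depend on $\delta$.

For a lower bound, the parameters must be able to move the solution. We use the following form of ample parameterization [15].

**Assumption 2.** The parameter space contains a subspace, identified isometrically with $\operatorname{null}\Gamma$, whose elements $a$ satisfy $f_a(x)=f_0(x)-a^\top x$ and $c_a=c_0$.

This holds whenever a free linear cost term is among the tuned parameters.

**Theorem 2.** Let Assumption 1 hold with analytic data and exponent $\kappa$.

1. There is $\beta>0$ such that $P_\rho$ has a regular branch of radius $\beta\rho^\kappa$ for all $\rho\in(0,1]$.
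2. If $\kappa>1$ and Assumption 2 holds, there are $C,\rho_0>0$ with the following property. For every $\rho\in(0,\rho_0]$, every regularizer $R$ of strength $\rho$, and every $\sigma>0$, problem (2) has no continuous branch of radius $C\rho^\kappa$.

Part 1 follows from Proposition 1. Part 2 is proved in Appendix B.

The design of [1] is therefore optimal, up to a constant, on each individual problem covered by part 2. Giving up differentiability does not improve the order of the radius.

**Theorem 3.** The set of exponents of analytic problems satisfying Assumption 1 is
$$
\mathbb Q\cap\Big(\big[1,\tfrac65\big]\cup\big[\tfrac54,\tfrac97\big]\cup\big\{\tfrac43,\tfrac32\big\}\Big).
$$
Each value is attained by an unconstrained polynomial problem that also satisfies Assumption 2. Moreover, $\kappa=3/2$ if and only if the quartic Taylor term of $\varphi$ is not convex.

Appendix C excludes all other values, and Appendix D constructs the examples.

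If $\varphi$ is convex near $0$, then $\kappa=1$. For analytic data this includes every problem with $\dim\mathcal P\le1$. The restriction $\kappa>1$ in Theorem 2 is necessary, since for $f_\theta(x)=x^4-\theta x$ the regular branch is global.

## VI. Examples

**Example 2 (Example 1 revisited).** The form $x_1^2x_2^2$ is not convex, so $\kappa=3/2$. By Theorem 2, no regularizer of strength $\rho$ improves the order of the radius in Theorem 1 on this MPC problem.

For $P_\rho$ with $\rho<1/8$ we can compute the radius exactly. With $x=\sqrt\rho\,y$ and $\theta=\rho^{3/2}\vartheta$, stationarity reads
$$
\vartheta=\big(y_1(1+y_2^2),\ y_2(1+y_1^2)\big).
$$
Put $S=|y|^2$ and $N=y_1^2y_2^2$. Then $|\vartheta|^2=S+4N+SN$, and the rescaled Hessian has determinant $1+S-3N$. Where it vanishes, $3N=1+S\ge1+2\sqrt N$, so $N\ge1$, $S\ge2$, and $|\vartheta|^2\ge8$.

Since $|y|\le|\vartheta|$, continuation along rays gives a regular branch on $|\vartheta|<\sqrt8$, with inactive input bounds. On the diagonal this branch is $y=(t,t)$, $\vartheta=(t+t^3)(1,1)$, which becomes singular at $t=1$. The largest regular radius is therefore exactly $(2\rho)^{3/2}$. On the same ray $|x-\theta/\rho|=\sqrt{2\rho}\,t^3$, so the cubic term in (7) is attained. △

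**Remark 2 (Dropping the strength bound).** In this example, let $\hat x(\theta)$ be any map that agrees with the first-order model $\theta/\rho$ up to relative error $1/2$. At $\theta=(\varepsilon,\varepsilon)$, $\varepsilon>0$, both components of $\hat x$ exceed $\varepsilon/(4\rho)$. Hence
$$
|\nabla f_\theta(\hat x)|\ge\varepsilon^3/(64\rho^3)-\varepsilon .
$$
An accurate first-order model and a stationarity residual of order $\varepsilon$ are thus compatible only for $\varepsilon\lesssim\rho^{3/2}$, however the surrogate is built.

**Example 3 (Role of the assumptions).** In each problem below the origin is a global minimizer for $\theta=0$. We apply the design of [1] with $\rho<1$.

*Without SCS.* Minimize $x_1x_2(x_1+x_2)-\theta^\top x$ over $x\ge0$. The flat critical directions span $\mathcal P=\mathbb R^2$. The solution path $x=(t,t)$, $\theta=(3t^2+\rho t)(1,1)$ has curvature $\rho-2t$ in the direction $(1,-1)$. The SSOSC fails at $\theta=\frac54\rho^2(1,1)$.

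*Without constant rank.* Minimize $x_2$ subject to $\pm(x_1^2/2-\theta)\le x_2$, with $\bar\mu=(1/2,1/2)$. Here $H=0$ and the Mangasarian–Fromovitz condition holds. The branch is $x=0$, $\psi=\bar\mu+(\theta/\rho)(-1,1)$, with curvature $\rho-2\theta/\rho$ in $x_1$. The SSOSC fails at $\theta=\rho^2/2$.

*Without a fourth derivative.* For $3<s<4$, the cost $x_1^2x_2^2|x|^{s-4}-\theta^\top x$ is $C^3$. Along the diagonal path, $|\theta|=\rho|x|+\frac s4|x|^{s-1}$ and the transverse curvature is $\rho-(2-\frac s4)|x|^{s-2}$. The SSOSC fails at $|\theta|$ of order $\rho^{(s-1)/(s-2)}$. Letting $s\to3$ shows that no exponent below $2$ is valid for all $C^3$ problems. △

## VII. Conclusion

Under constant rank and strict complementarity, the regularization of [1] remains valid on a radius of order $\rho^{3/2}$ for $C^4$ data and $\rho^\kappa$ for analytic data. When $\kappa>1$ and a linear cost term is tuned, no cost regularizer of equal strength improves this order. Our constants depend on the nominal minimizer. Bounds that hold uniformly along a policy optimization run remain to be established.

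## References

[1] R. Zuliani, E. C. Balta, and J. Lygeros, "Differentiable-by-design nonlinear optimization for model predictive control," arXiv:2509.12692, revised version.

[2] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Math. Program.*, vol. 10, 1976.

[3] S. M. Robinson, "Strongly regular generalized equations," *Math. Oper. Res.*, vol. 5, 1980.

[4] R. A. Poliquin and R. T. Rockafellar, "Tilt stability of a local minimum," *SIAM J. Optim.*, vol. 8, 1998.

[5] A. S. Lewis and S. Zhang, "Partial smoothness, tilt stability, and generalized Hessians," *SIAM J. Optim.*, vol. 23, 2013.

[6] R. A. Poliquin and R. T. Rockafellar, "Generalized Hessian properties of regularized nonsmooth functions," *SIAM J. Optim.*, vol. 6, 1996.

[7] S. Adly and R. T. Rockafellar, "Variational modulus of convexity under Moreau envelopes: attenuation, recovery, and oracle tuning," preprint.

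[8] H. Jo, "From nonsmooth minima to smooth branches via heat kernel regularization," arXiv:2604.05372, 2026.

[9] M. Golubitsky and D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, vol. I. Springer, 1985.

[10] C. Fefferman and D. H. Phong, "On positivity of pseudo-differential operators," *Proc. Natl. Acad. Sci. USA*, vol. 75, 1978.

[11] J. Milnor, *Singular Points of Complex Hypersurfaces*. Princeton Univ. Press, 1968.

[12] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, "NP-hardness of deciding convexity of quartic polynomials and related problems," *Math. Program.*, vol. 137, 2013.

[13] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[14] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS, 1965.

[15] A. L. Dontchev and R. T. Rockafellar, "Ample parameterization of variational inclusions," *SIAM J. Optim.*, vol. 12, 2001.

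## Appendix

### A. Proof of Proposition 1

*Step 1: the reduced equation.* Define
$$
T(w,\theta)=(\nabla_p\ell+\rho p,\ \rho u-\nabla_u\ell).
$$
By (3), each zero of $T$ gives a KKT point of $P_\rho$ with $(x,\psi)=\Phi(w,\theta)$, $z=0$, and $\mu=\Pi_{\mathcal U}\psi$. The multiplier of $z\le0$ is $\psi_{\rm in}$.

By Lemma 1,
$$
T(w,\theta)=(\nabla\varphi(p),0)+\rho w+E(w,\theta),
$$
where $E$ is $C^2$, does not depend on $\rho$, and vanishes for $\theta=0$. Choose $K\ge1$ such that $|E|+|D_wE|\le K|\theta|$ and $|D_\theta E|\le K$ for $|w|,|\theta|\le\delta$.

*Step 2: continuation.* Put $\bar\tau=\tau(\rho/4)\le\delta\rho/4$ and
$$
\Omega=\{w:|w|<\delta,\ m_{\rho/4}(p)<\bar\tau\}.
$$
On $\Omega$ we have $\lambda_-(p)<\rho/4$ by (4). For $w\in\Omega$ and $|\theta|<\bar\tau/(8K)$, the symmetric part of $D_wT$ is therefore at least $\frac\rho2I$. In particular $|(D_wT)^{-1}|\le2/\rho$.

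Fix such a $\theta$ and solve
$$
\dot w=-D_wT(w,t\theta)^{-1}D_\theta T(w,t\theta)\,\theta,\qquad w|_{t=0}=0 .
$$
As long as the solution stays in $\Omega$ and $t\le1$, it satisfies $T(w,t\theta)=0$ and $\rho|w|\le2K|\theta|$. Hence $|\nabla\varphi(p)|\le3K|\theta|$, and so
$$
m_{\rho/4}(p)\le4K|\theta|\le\bar\tau/2,\qquad |w|\le\delta/16 .
$$
The solution thus remains in a compact subset of $\Omega$ and exists up to $t=1$. Its endpoint $w(\theta)$ is continuous in $\theta$, hence $C^1$ by the implicit function theorem, and it satisfies (5).

*Step 3: regularity.* The choice of $\delta$ gives SCS. It also makes $[\nabla c_\theta,\ -\rho\Pi_{\mathcal U}]$ surjective, which is LICQ. The SSOSC asks for positive definiteness of
$$
y^\top(\nabla^2_{xx}\mathcal L_\theta+\rho\Pi_{\mathcal P})y+\rho|\eta|^2\quad\text{on}\quad\{(y,\eta):\nabla c_\theta\,y=\rho\Pi_{\mathcal U}\eta\}. \tag{8}
$$
At $\theta=0$ the constraint forces $\Gamma y=0$, so (8) is positive definite by the definition of $\mathcal P$. By LICQ the subspace varies continuously with $\theta$. It therefore suffices to show that (8) is never singular along the branch.

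If $(y,\eta)$ is in its kernel, there is $\zeta$ with
$$
(\nabla^2_{xx}\mathcal L_\theta+\rho\Pi_{\mathcal P})y+\nabla c_\theta^\top\zeta=0,\qquad\eta=\Pi_{\mathcal U}\zeta .
$$
Then $(y,\zeta)$ is in the kernel of the Hessian of $\mathcal L_\theta+\frac\rho2(|p|^2-|u|^2)$ with respect to $(x,\psi)$. The $(q,v)$ block of this Hessian is invertible, and so is its Schur complement $\operatorname{diag}(I,-I)D_wT$. Hence $(y,\eta)=0$. ∎

### B. Proof of Theorem 2, part 2

We show that a branch of large radius must pass through a point whose negative curvature the regularizer cannot compensate.

*Step 1: a connected set.* Let $N=|\nabla\varphi|^2$. For every $\rho>0$, the nonzero critical points of $m_\rho^2$ lie in the semianalytic set
$$
Z=\{p:\nabla N(p)\text{ is parallel to }p,\ p^\top\nabla N(p)<0\}.
$$
Suppose $0$ is in the closure of $Z$. The curve selection lemma [14] then gives an analytic arc $\gamma$ with $\gamma(0)=0$ and $\gamma(t)\in Z$ for small $t>0$. For such $t$ we have $\gamma^\top\dot\gamma>0$, so $N(\gamma(t))$ strictly decreases from $N(0)=0$. This is impossible. We may therefore shrink $\delta$ so that $Z$ misses the ball $|p|\le\delta$.

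Let $L\ge1$ bound the first two derivatives of $X$ on this ball, and put
$$
\rho'=2L^2\rho,\qquad s=2\tau(\rho'),\qquad D=\{p:|p|<\delta,\ m_{\rho'}(p)<s\}.
$$
Since $\kappa>1$, we have $s=o(\rho)$. Below, "small $\rho$" refers to thresholds that do not depend on $R$ or $\sigma$.

For small $\rho$ we have $s<\delta\rho'$, so $m_{\rho'}=s$ on the boundary of $D$. Each component of $D$ then contains a local minimizer of $m_{\rho'}^2$, which must be $0$. Hence $D$ is connected. By (4), it contains a point $p^*$ with $\lambda_-(p^*)\ge\rho'$. Also,
$$
|\nabla\varphi(p)|\le s,\qquad\rho|X(p)|\le s\qquad(p\in D). \tag{9}
$$

Let $\Pi_x$ be the projector onto $\operatorname{null}\nabla c_0(x)$. By (9), for small $\rho$ the set $X(D)$ lies in a fixed open neighborhood of $0$ on which the rank is constant, part 2 of Lemma 1 holds, and
$$
|\Pi_xa|\ge\tfrac34|a|\quad(a\in\operatorname{null}\Gamma),\qquad|\nabla c_0(x)^\top v|\gtrsim|v|\quad(v\in\mathcal U^\perp). \tag{10}
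$$

*Step 2: the branch covers a closed subset of $D$.* Suppose (2) has a continuous branch of radius $r>8s$. Restrict it to the parameters $a$ of Assumption 2. For $x\in\mathcal M$, the point $\Xi(x)=(x,0,\Pi_{\mathcal U}\bar\mu)$ is feasible for (2). Define
$$
S=\{p\in D:\ \xi(a)=\Xi(X(p))\text{ for some }|a|<r\},
$$
and note that $0\in S$.

If $\xi(a)=\Xi(x)$, then $x$ locally minimizes $f_a+R(\cdot,a)$ on $\mathcal M$, so
$$
\Pi_xa=\Pi_x\big(\nabla f_0(x)+\nabla_xR(x,a)\big). \tag{11}
$$
For $x=X(p)$, (3) gives $\Pi_x\nabla f_0(x)=\Pi_x\nabla\varphi(p)$. Definition 2 gives $|\nabla_xR|\le\rho|x|+|a|/2$. With (9) and (10) we obtain $\frac34|a|\le2s+\frac12|a|$. Thus, for $p\in S$ and any corresponding $a$,
$$
|a|\le8s,\qquad|\nabla_xR(X(p),a)-a|\le13s. \tag{12}
$$
The ball $|a|\le8s$ is compact and lies in the domain of the branch. Hence $S$ is closed in $D$.

*Step 3: this subset is open.* Let $\xi(a_0)=\Xi(x_0)$ with $x_0=X(p_0)$ and $p_0\in D$. By (10), the gradients of all constraints of (2) are linearly independent at and near $\xi(a_0)$. The multipliers therefore exist and are continuous in $a$ near $a_0$. Stationarity in $\mu$ gives $\mu=\Pi_{\mathcal U}\psi$.

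At $a_0$ this means $\psi-\bar\mu\in\mathcal U^\perp$, while stationarity in $x$ gives
$$
\nabla c_0(x_0)^\top(\psi-\bar\mu)=a_0-\nabla_xR(x_0,a_0)-\nabla_x\mathcal L_0(x_0,\bar\mu).
$$
By (9) and (12), the right side is $O(s/\rho)$. By (10), it follows that $\psi_{\rm in}>0$ for small $\rho$.

For $a$ near $a_0$, complementarity now gives $z(a)=0$. Feasibility gives $c_0(x(a))\in\mathcal U$, so $x(a)\in\mathcal M$ by Lemma 1. Then $\Pi_{\mathcal U}\mu(a)=\Pi_{\mathcal U}\bar\mu$, and since $\mu(a)\in\mathcal U$, we have $\xi(a)=\Xi(x(a))$.

The map $a\mapsto x(a)$ is injective near $a_0$. Indeed, if $x(a)=x(a')$, then (10), (11), and Definition 2 give $\frac34|a-a'|\le\frac12|a-a'|$. By invariance of domain, a continuous injection between manifolds of equal dimension is open. Since $\dim\mathcal M=\dim\operatorname{null}\Gamma$, the image contains a neighborhood of $x_0$ in $\mathcal M$. Hence $S$ is open.

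*Step 4: contradiction.* By connectedness $S=D$, so $p^*\in S$. For the corresponding $a$, the point $p^*$ locally minimizes
$$
p\mapsto\varphi(p)+R(X(p),a)-a^\top X(p).
$$
The second-order necessary condition and (12) give
$$
2L^2\rho\le\lambda_-(p^*)\le L^2\rho+13Ls .
$$
This fails for small $\rho$, because $s=o(\rho)$. Every continuous branch therefore has radius at most $8s=16\tau(2L^2\rho)\lesssim\rho^\kappa$. ∎

### C. Proof of Theorem 3: the gaps

From here on only $\varphi$ matters, and we reuse the letters $x,y,z,v,w,q$. We bound $\kappa$ with two tests.

**Lemma 2.** Let $\nu>0$, and let $t>0$ tend to zero.

(a) If there are points $p(t)$ with $|p|\lesssim t$, $|\nabla\varphi(p)|\lesssim t^{\nu+1}$, and $\lambda_-(p)\gtrsim t^\nu$, then $\kappa\ge1+1/\nu$.

(b) If $|p|\le t$ and $|\nabla\varphi(p)|\le t^{\nu+1}$ together imply $\lambda_-(p)\lesssim t^\nu$, then $\kappa\le1+1/\nu$.

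*Proof.* In (a), definition (4) gives $\tau(ct^\nu)\lesssim t^{\nu+1}$ for a small $c>0$. In (b), take $\rho=Ct^\nu$ with $C\ge1$ larger than the implied constant. A point with $\lambda_-(p)\ge\rho$ must violate one of the two premises, so $m_\rho(p)\ge t^{\nu+1}$. Thus $\tau(Ct^\nu)\ge t^{\nu+1}$ for small $t$. ∎

We also need a fact about a convex form $F$ of even degree $k\ge2$. It is nonnegative, and its zero set is a symmetric convex cone, hence a subspace. For $d$ in this subspace, convexity gives $F(x+d)\le(1-t)F(x/(1-t))\to F(x)$ as $t\to0$. Applying this to $\pm d$ shows that $F$ is invariant along the subspace. By Euler's identity,
$$
|\nabla F(x)|\gtrsim|x'|^{k-1}, \tag{13}
$$
where $x'$ is the component of $x$ orthogonal to the zero set.

Expand $\varphi=\varphi_4+\varphi_5+\cdots$ into homogeneous parts.

*Case 1: $\varphi_4$ is not convex.* Along a ray on which $\nabla^2\varphi_4$ has a negative eigenvalue, test (a) holds with $\nu=2$. Hence $\kappa=3/2$.

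Assume from now on that $\varphi_4$ is convex. Then $\lambda_-(p)\lesssim|p|^3$, so $\kappa\le4/3$ by (b). Split $p=(x,y)$ orthogonally, with $x$ in the zero set of $\varphi_4$. Then $\varphi_4=q(y)$ and $|\nabla q(y)|\gtrsim|y|^3$.

Let $\varphi_{5,j}$ be the part of $\varphi_5$ of degree $j$ in $y$. We have $0\le\varphi(tx,0)=t^5\varphi_{5,0}(x)+O(t^6)$, so the odd form $\varphi_{5,0}$ vanishes. Next, $0\le\varphi(tx,t^{3/2}y)=t^{11/2}\varphi_{5,1}(x,y)+O(t^6)$, so $\varphi_{5,1}$ vanishes too.

*Case 2: $\varphi_{5,2}\ne0$.* Write $\varphi_{5,2}=y^\top J(x)y$ with $J$ symmetric. Since $J$ is odd and nonzero, some $J(x_0)$ has a negative eigenvalue. At $(tx_0,0)$ we have $\nabla\varphi=O(t^5)$ and $\nabla^2_{yy}\varphi=2t^3J(x_0)+O(t^4)$. Test (a) with $\nu=3$ gives $\kappa=4/3$.

Assume from now on that $\varphi_{5,2}=0$. Define
$$
G(x)=\nabla\varphi_6(x,0),\qquad M(x,y)=\nabla^2\varphi_6(x,0)+\operatorname{diag}\big(0,\ \nabla^2q(y)+\nabla^2_{yy}\varphi_{5,3}(x,y)\big),
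$$
where the derivatives of $\varphi_6$ are taken in all variables. Note that $M(tx,t^2y)=t^4M(x,y)$. Every monomial of $\varphi_5$ has degree at least three in $y$, so for $|p|\le t$,
$$
\nabla\varphi(p)=(0,\nabla q(y))+G(x)+O(e),\qquad e:=|y|^2t^2+|y|t^4+t^6, \tag{14}
$$
$$
\nabla^2\varphi(p)=M(x,y)+O(|y|^2t+|y|t^3+t^5). \tag{15}
$$
If also $|\nabla\varphi(p)|\le t^{9/2}$, then (14) gives $|y|^3\lesssim t^{9/2}+|y|^2t^2$, so $|y|\lesssim t^{3/2}$. Since $\nabla^2q\succeq0$, (15) gives $\lambda_-(p)\lesssim|y|t^2+t^4\lesssim t^{7/2}$. Test (b) yields $\kappa\le9/7$.

*Case 3: some $M(x_0,y_0)$ has a negative eigenvalue.* At $(tx_0,t^2y_0)$, (14) and (15) give $|\nabla\varphi|\lesssim t^5$ and $\lambda_-\gtrsim t^4$. Test (a) with $\nu=4$ yields $5/4\le\kappa\le9/7$.

*Case 4: $M\succeq0$ everywhere.* Then $F(x)=\varphi_6(x,0)$ is convex. For $d$ in its zero set, the vector $\tilde d=(d,0)$ satisfies $\tilde d^\top M(x,0)\tilde d=0$. Semidefiniteness gives $M(x,0)\tilde d=0$, which says that $G$ is invariant along $d$. By (13),
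$$
|G(x)|\lesssim|x'|^5\lesssim|\nabla F(x)|.
$$
Let $|p|\le t$ and $|\nabla\varphi(p)|\le t^6$. The $x$-block of (14) gives $|\nabla F(x)|\lesssim e$, and hence $|G(x)|\lesssim e$. The $y$-block then gives $|y|^3\lesssim e$, so $|y|\lesssim t^2$. By (15), $\lambda_-(p)\lesssim t^5$, and test (b) yields $\kappa\le6/5$.

The four cases are exhaustive, and only the first gives $\kappa=3/2$. ∎

### D. Proof of Theorem 3: the examples

Let $\varphi$ be a polynomial that is nonnegative near $0$ and has no terms of degree below four. The problem of minimizing $\varphi(p)-\theta^\top p$ satisfies Assumptions 1 and 2, and its reduced cost is $\varphi$.

The polynomials $x^4$, $(y^2-x^3)^2$, and $x^2y^2$ have exponents $1$, $4/3$, and $3/2$, by convexity, Case 2, and Case 1, respectively. It remains to realize $\kappa=1+1/\nu$ for every rational $\nu\in[7/2,4]\cup[5,\infty)$. We first build a convex quartic whose convexity is lost at a prescribed rate under perturbation.

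**Lemma 3.** For every rational $b\in[1,2]$ there are a quartic form $q(\zeta)\ge|\zeta|^4$ and forms $\pi_d$ of degree $d=3,4$, with $|\pi_d(\zeta)|\le|\zeta|^d$, such that for both values of $d$:

1. $\nabla^2q(\zeta)-\varepsilon\nabla^2\pi_d(\zeta)\succeq-C|\varepsilon|^b|\zeta|^{2-b(4-d)}I$ for a constant $C$, all $\varepsilon\in\mathbb R$, and all $\zeta\neq0$;
2. for $0<\varepsilon\le1$ there are points $\zeta_\varepsilon$ with $|\zeta_\varepsilon|\lesssim1$ at which this matrix has an eigenvalue at most $-2(\varepsilon/2)^b$.

*Proof.* Write $\alpha=1-1/b=j/(2n)$ with integers $0\le j\le n$ and $n\ge1$. For $y=(y_0,\dots,y_n)$ and $z=(z_0,z_1)$, put
$$
B(y,z)=\sum_{i=0}^{n-1}(y_{i+1}z_0-y_iz_1)^2+y_n^2|z|^2 .
$$
We claim that, with the convention $0^0=1$,
$$
|y_j|\,|z|^2\lesssim B(y,z)^\alpha\qquad(|y|,|z|\le1). \tag{16}
$$
By scaling it suffices to take $|z|=1$. Let $\eta=\sqrt{B(y,z)}$, so that $|y_n|\le\eta\lesssim1$. If $|z_1|\ge|z_0|$, then $|y_i|\le|y_{i+1}|+\sqrt2\,\eta$ for every $i<n$, and so $|y_j|\lesssim\eta$. Otherwise let $\omega=z_1/z_0$. Then $y_i=\omega^iy_0+O(\eta)$ for every $i$, and in particular $|\omega^ny_0|\lesssim\eta$. Since $|y_0|\le1$, we get $|\omega^jy_0|\le|\omega^ny_0|^{j/n}\lesssim\eta^{j/n}$. In both cases $|y_j|\lesssim\eta^{j/n}$, which is (16).

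With $\zeta=(y,z)$, define
$$
q=B(y,z)+K(|y|^4+|z|^4),\qquad\pi_3=y_j|z|^2,\qquad\pi_4=y_0y_j|z|^2 .
$$
The form of $q$ follows the idea of [12]. For $K\ge2$ we have $q\ge|\zeta|^4$.

Since $B$ is a sum of squares of bilinear forms, its second derivative in the direction $h=(v,w)$ equals $2B(v,z)+2B(y,w)+O(|y||v||z||w|)$. That of $|y|^4+|z|^4$ is at least $4|y|^2|v|^2+4|z|^2|w|^2$. For $K$ large enough, therefore,
$$
Q:=h^\top\nabla^2q(\zeta)h\ \ge\ B(v,z)+B(y,w)+|z|^2|w|^2 .
$$
For $|\zeta|=|h|=1$, direct differentiation, (16), and $\alpha\le1/2$ give
$$
|h^\top\nabla^2\pi_d(\zeta)h|\lesssim|y_j||w|^2+|v_j||z|^2+|z||w|\lesssim Q^\alpha .
$$
Young's inequality gives $Q-C_1|\varepsilon|Q^\alpha\ge-C|\varepsilon|^b$, which proves 1) for $|\zeta|=1$. The general case follows by homogeneity, with $\varepsilon|\zeta|^{d-4}$ in place of $\varepsilon$.

For 2), choose $\omega>0$ with $\omega^{2n-j}=\varepsilon/2$, and take
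$$
\zeta_\varepsilon=\big((1,\omega,\dots,\omega^n),\,0\big),\qquad h=\big(0,\,(1,\omega)\big).
$$
For both values of $d$, the Rayleigh quotient is $2(\omega^{2n}-\varepsilon\omega^j)=-2\omega^{2n}=-2(\varepsilon/2)^b$. ∎

In both families below, $p=(x,\zeta)$ with $x$ scalar, and $\gamma=(\nu+1)/3$.

*The range $7/2\le\nu\le4$.* Choose a rational $b\in[1,2]$ with $\nu=(5b+2)/(b+1)$. Then $\gamma\in[3/2,5/3]$ and $\gamma(2-b)+2b=\nu$. Set
$$
\varphi=q(\zeta)-x^2\pi_3(\zeta)+x^8 .
$$
This is nonnegative because $x^2|\zeta|^3\le\frac34|\zeta|^4+\frac14x^8$.

Suppose $|p|\le t$ and $|\nabla\varphi(p)|\le t^{3\gamma}$. Euler's identity in $\zeta$ gives $4|\zeta|^3\le3t^2|\zeta|^2+t^{3\gamma}$, so $|\zeta|\lesssim t^\gamma$. By Lemma 3, the $\zeta\zeta$ block of the Hessian is at least $-Ct^{2b+\gamma(2-b)}I=-Ct^\nu I$. All other entries are $O(t^{1+2\gamma})$, and $1+2\gamma\ge4\ge\nu$. Thus test (b) holds.

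At $p=(t,t^\gamma\zeta_\varepsilon)$ with $\varepsilon=t^{2-\gamma}$, we have $|\nabla\varphi|\lesssim t^{3\gamma}$ and $\lambda_-\gtrsim t^{2\gamma}\varepsilon^b=t^\nu$. Thus test (a) holds, and $\kappa=1+1/\nu$.

*The range $\nu\ge5$.* Write $\nu=3kb+2$ with an integer $k\ge1$ and a rational $b\in[1,2]$. Then $\gamma=kb+1$ and $2\gamma+kb=\nu$. Set
$$
\varphi=q(\zeta)-x^k\pi_4(\zeta),
$$
which is nonnegative for $|x|\le1$.

Suppose $|p|\le t\le1/2$ and $|\nabla\varphi(p)|\le t^{3\gamma}$. Euler's identity again gives $|\zeta|\lesssim t^\gamma$. By Lemma 3, the $\zeta\zeta$ block is at least $-Ct^{kb+2\gamma}I=-Ct^\nu I$. All other entries are $O(|\zeta|^3)=O(t^{\nu+1})$. Thus test (b) holds.

At $p=(t,t^\gamma\zeta_\varepsilon)$ with $\varepsilon=t^k$, we have $|\nabla\varphi|\lesssim t^{3\gamma}$ and $\lambda_-\gtrsim t^{2\gamma}\varepsilon^b=t^\nu$. Thus test (a) holds, and $\kappa=1+1/\nu$. ∎
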